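# On the Inapproximability of Training Neurons with Bounded Compilations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with small integer weights has a compact Ordered Binary Decision Diagram (OBDD), which suggests training neurons under a weight budget. Doing so optimally is known to be NP-hard. We ask how far the budget must be relaxed before worst-case training becomes tractable. If some neuron of aggregate weight $W$ labels a dataset perfectly, then linear programming and sampling reach 99% accuracy with weight $O(W^2)$. We prove that this squaring is unavoidable. Unless NP has randomized subexponential-time algorithms, no pseudo-polynomial algorithm can guarantee even 51% accuracy using a neuron with $W^2/\mathrm{polylog}\,W$ nonzero weights. If the constraint is placed on the OBDD itself, the loss is exponential. Given data labeled by a neuron with a quadratic-size OBDD, no polytime algorithm can guarantee a 51%-accurate neuron with an OBDD, or even a DNNF, of size $2^{n^c}$, unless NP = RP. Here $n$ is the number of features and $c>0$ is a constant.

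## 1 Introduction

Formal approaches to explainable AI answer questions about a classifier with mathematical guarantees. One such approach is *knowledge compilation*, which translates the classifier into a tractable circuit, such as an OBDD, and then queries the circuit (Darwiche and Marquis 2002). The translation can be exponentially large, even for one neuron. However, a neuron over $n$ features with integer weights of aggregate weight $W$ has an OBDD with $O(nW)$ nodes (Chan and Darwiche 2003; Shi et al. 2020).

Kennedy, Kindo, and Choi (2023) therefore proposed to make compilability a constraint on training, in the form of a budget on $W$. They showed that exactly minimizing the mean-squared-error under a budget is NP-hard, and gave a pseudo-polynomial algorithm for a generative objective. Hardness of the exact optimum leaves the central question open. *If an accurate and compilable neuron exists, can we find one that is nearly as accurate and nearly as compilable?*

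We answer this question for both forms of the constraint.

- **Weight budgets.** Suppose a neuron of aggregate weight $W$ fits the data. A standard method finds an accurate neuron of weight $O(W^2)$. Our main result is that this is optimal up to polylogarithmic factors, assuming NP has no randomized subexponential-time algorithms (Theorem 1). The lower bound holds even if the trainer may use weights of any magnitude, is charged only for the number of nonzero ones, and need only slightly beat random guessing.
- **Compilation size.** Suppose a neuron with an OBDD of size $O(n^2)$, under an unknown variable order, fits the data. Unless NP = RP, no polytime trainer can guarantee a weakly accurate neuron with a DNNF of size $2^{n^c}$ (Theorem 2).

Both results concern worst-case datasets and trainers that output one neuron. The datasets are linearly separable, so an accurate neuron is easy to find, and all of the difficulty comes from the constraint.

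Several hardness results for linear classifiers precede ours. Pitt and Valiant (1988) treated neurons with 0/1 weights. Amaldi and Kann (1998) proved inapproximability for the number of nonzero weights in a perfectly consistent classifier, and Foster, Karloff, and Thaler (2015) did so for sparse regression. These results do not determine how the weight needed for a given accuracy grows with $W$. Hardness of beating 50% accuracy is known for data that is not separable (Guruswami and Raghavendra 2009; Feldman et al. 2012). Particular neurons are known to need exponential OBDDs and DNNFs (Hosaka et al. 1997; de Colnet 2020), and our second reduction forces a trainer to produce such a neuron.

Section 2 fixes notation. Section 3 turns systems of linear equations into datasets. Sections 4 and 5 apply this tool to weight budgets and to compilation size, and Section 6 concludes. The longer proofs are collected in the Appendix.

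## 2 Technical Preliminaries

**Definition 1 (Neuron).** *A neuron with weights $\mathbf w\in\mathbb R^n$ and threshold $T$ maps $\mathbf x\in\{0,1\}^n$ to 1 if $\mathbf w\cdot\mathbf x\ge T$, and to 0 otherwise. If $\mathbf w$ and $T$ are integers, it is an integer neuron, with aggregate weight $|T|+\|\mathbf w\|_1$.*

Passing to $\pm1$ features changes only the threshold, and changes the aggregate weight by a factor of at most two. The *accuracy* of a neuron is the fraction of examples $(\mathbf x,y)$ that it labels correctly. A neuron *fits* a dataset if its accuracy is 1. Trainers may be randomized, and must succeed with probability $2/3$. For any distribution, a sample of $\mathrm{poly}(n/\eta)$ examples estimates the accuracy of all neurons to within $\eta$, with probability 0.99 (Vapnik and Chervonenkis 1971).

A DNNF is an and/or circuit over literals in which the inputs of each and-gate share no variables. OBDDs, SDDs and d-DNNFs are special cases. Fixing variables does not increase the size of a DNNF.

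A *balanced rectangle* is a Cartesian product of two sets of assignments, on two parts that partition the variables and each contain at most two thirds of them. The models of a DNNF of size $S$ are a union of $O(S)$ balanced rectangles (Bova et al. 2016).

Theorem 1 uses the following assumption. It says that NP has no randomized subexponential-time algorithms, and it follows from the randomized Exponential Time Hypothesis.

**Hypothesis 1.** *For some $\kappa>0$, no randomized algorithm decides 3-colorability of $N$-vertex graphs in time $O(2^{N^\kappa})$.*

## 3 From Equations to Datasets

Both reductions start from linear equations on the weights. For a vector $\mathbf v$ and a set $F$ of coordinates, write $v(F)=\sum_{i\in F}v_i$.

**Definition 2 (System).** *A system consists of a set $I$ of unknowns, a set $F_0\subseteq I$, and $K$ tests. Each test is a family of pairwise disjoint subsets of $I$. A solution is a vector $\mathbf v\in\mathbb R^I$ with $v(F_0)=1$ and $v(F)=0$ for every set $F$ of every test.*

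We build examples in which the label is one bit hidden in noise, and the noise cancels when the weights solve the system. Random sums of equations were used in a similar way by Guruswami and Raghavendra (2009). We add a doubling chain, in the spirit of Goldmann, Håstad, and Razborov (1992), which forces an accurate neuron to solve the system with very high precision.

Fix an integer $b\ge1$ and $\eta\in(0,\frac12)$. Let $R=\lceil C_0(b+K)/\eta^3\rceil$ for a large absolute constant $C_0$, and let $M=16R^2$. There are levels $0,\dots,b$, each with $M$ *members*. A member of a level $t<b$ is a single feature, and its *footprint* is that feature. A member of level $b$ is a copy of $I$, with one feature per unknown, and its footprint is its copy of $F_0$. Thus $n=M(b+|I|)$.

A *probe* is a random family of sets of features. We draw one by choosing uniformly among $b+K$ types.

- *Chain type $t$, for $0\le t<b$.* Draw two members of level $t$ and one of level $t+1$. The probe has one set, the union of their footprints.
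- *Test type, one for each test.* Draw a member of level $b$. The probe consists of the sets of that test within that copy.

All draws are uniform and independent. To generate an example, draw $R$ probes and one further member $j$ of level 0, starting over if any member is drawn twice. For each set of each probe, flip a fair bit and assign it to all features in the set. Finally, flip a fair label $y$ and put $x_j=y$. All other features are 0.

**Lemma 1.** *This distribution has the following properties.*

*(a) Let $\mathbf v$ be an integer solution. Give weight $(-2)^t$ to the features of each level $t<b$, and weights $(-2)^b\mathbf v$ to every copy. Then $\mathbf w\cdot\mathbf x=y$ on every example. With $T=1$, the aggregate weight is at most $M2^b(1+\|\mathbf v\|_1)$.*

*(b) Let a neuron have accuracy at least $\frac12+\eta$. After scaling $(\mathbf w,T)$ by a positive constant, some copy has weights $\mathbf v$ such that*

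$$|v(F_0)|\ge 2^b,\qquad \sum_{F\in\tau}v(F)^2<1\quad\text{for every test }\tau.$$

*Moreover, some input $\mathbf x^\star$ is zero on this copy and has $|\mathbf w\cdot\mathbf x^\star-T|\le4$.*

The Appendix contains the proof.

### 3.1 An Example

Let $I=\{1,2\}$ and $F_0=\{1\}$, with one test whose only set is $\{1,2\}$. The solution is $(1,-1)$. For $b=2$, the three levels get weights $1$, $-2$ and $(4,-4)$. The three probe types switch on sets of weight $1+1-2$, $-2-2+4$ and $4-4$, so only the label contributes to $\mathbf w\cdot\mathbf x$.

Now replace $(4,-4)$ by $(5,-5)$. About $R/3$ probes then have weight 1. They add noise of order $\sqrt R$, which drowns the label.

## 4 On Training under a Weight Budget

We begin with the upper bound. It is the familiar sampling argument from the theory of boosting (Schapire et al. 1998).

**Proposition 1.** *Suppose an integer neuron of aggregate weight at most $W$ fits a dataset. For any $\epsilon\in(0,1)$, an integer neuron with accuracy at least $1-\epsilon$ and aggregate weight $O(W^2\log(2/\epsilon))$ can be found in time polynomial in the input size, $W$ and $\log(1/\epsilon)$.*

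*Proof.* The vector $\mathbf u=(2\mathbf w,2T-1)$ has $\|\mathbf u\|_1\le 2W+1$, and $(2y-1)\,\mathbf u\cdot(\mathbf x,-1)\ge1$ on every example. Find a real vector with these two properties by linear programming. Draw $r=\lceil 2(2W+1)^2\ln(3/\epsilon)\rceil$ coordinates with probabilities proportional to $|u_i|$, and add the corresponding unit vectors with the signs of the $u_i$. By Hoeffding's inequality, the resulting neuron errs on each example with probability at most $\epsilon/3$. Markov's inequality finishes the proof. □

Our main result shows that the square cannot be avoided.

**Theorem 1.** *Under Hypothesis 1, there is a constant $C$ for which the following task has no algorithm running in time polynomial in the input size and $W$. Given $W$ and a dataset that is fit by an integer neuron of aggregate weight at most $W$, find a neuron with*

$$\text{at most }\frac{W^2}{(\log W)^C}\text{ nonzero weights}\quad\text{and accuracy at least }\frac12+\frac1{\log W}.$$

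*This holds even when the dataset has size quasi-polynomial in $W$ and the fitting neuron has only $\mathrm{polylog}\,W$ nonzero weights.*

An integer neuron has no more nonzero weights than its aggregate weight, so the bound applies to budgets. On these datasets, Proposition 1 achieves *perfect* accuracy with budget $W^2\,\mathrm{polylog}\,W$. The accuracy that can be guaranteed efficiently therefore rises from about one half to one within a polylogarithmic window around $W^2$.

The theorem rests on a system that either has a very sparse solution, or has no approximate solution even with a far larger support.

**Lemma 2.** *Fix an even $m\ge6$. Given a graph on $N$ vertices, with $N$ large, let $b=\lceil N^{1/m^2}\rceil$. In time $2^{O(N^{6/m})}$ we can build a system with $K=N^{O(m)}$ tests such that:*

*(a) if the graph is 3-colorable, there is a solution with entries in $\{0,\pm1\}$ and $\|\mathbf v\|_1\le2K$;*

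*(b) otherwise, for every $\mathbf v$ with at most $4^b$ nonzero entries, some test $\tau$ has $\sum_{F\in\tau}|v(F)|\ge |v(F_0)|/(2K)$.*

We outline the idea here and prove the lemma in the Appendix. A coloring is encoded by polynomials, and the unknowns are their possible restrictions to planes and lines. A sparse vector gives each plane a weighted list of restrictions. The obstacle is that real weights can cancel, so lists may appear consistent without coming from any coloring. To prevent this, each restriction also records derivatives. At a typical point, these separate almost all entries of a list, by weight. The lists can then be matched entry by entry and glued into global polynomials.

*Proof of Theorem 1.* Choose an even $m\ge6$ with $6/m<\kappa$. Apply Lemma 2, and then the construction of Section 3 with the same $b$ and $\eta=1/N$. Sample $\mathrm{poly}(n/\eta)$ examples, and set $W=M2^b(1+2K)$.

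Both $K$ and $M$ are $N^{O(m)}$. This is polylogarithmic in $W$, because $N\le(\log W)^{m^2}$. The dataset has size $2^{O(N^{6/m})}$, which is quasi-polynomial in $W$.

If the graph is 3-colorable, Lemma 1(a) gives a fitting neuron of aggregate weight at most $W$, with at most $M(b+2K)$ nonzero weights.

Suppose it is not. With probability 0.99, every neuron with training accuracy at least $\frac12+1/\log W$ has accuracy at least $\frac12+\eta$ on the distribution. For such a neuron, take the copy $\mathbf v$ from Lemma 1(b), and let $r$ be its number of nonzero entries. At most $r$ sets of a test have nonzero weight. So if $r\le4^b$, then Lemma 2(b) and the Cauchy–Schwarz inequality give

$$\frac{2^b}{2K}\le\sum_{F\in\tau}|v(F)|<\sqrt r .$$

In either case $r>4^b/(4K^2)\ge W^2/(\log W)^C$, for a constant $C$ depending only on $m$.

Running the trainer and checking its output therefore decides 3-colorability with bounded error in time $2^{O(N^{6/m})}$. This contradicts Hypothesis 1. □

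The same bound holds for the objective of Kennedy, Kindo, and Choi (2023), the mean-squared-error (MSE) of a neuron with sigmoid activation $\sigma$. Note that the constant prediction $\frac12$ has MSE $\frac14$.

**Corollary 1.** *Assume Hypothesis 1 and fix $\epsilon\in(0,\frac18)$. Suppose integer parameters of aggregate weight at most $B$ achieve MSE at most $\epsilon$. No algorithm polynomial in the input size and $B$ can guarantee MSE at most $\frac14-\epsilon$ using at most $B^2/(\log B)^{C+1}$ nonzero weights.*

*Proof.* Use the datasets above. In the colorable case, $\sigma(\lambda(2\mathbf w\cdot\mathbf x-1))$ has MSE at most $\epsilon$ for a constant integer $\lambda$, so take $B=2\lambda W$.

Conversely, a sigmoid neuron $g$ has MSE at least $\frac14-2\,\mathbb E[(y-\frac12)(g-\frac12)]$. It is also the average, over $\theta\in(0,1)$, of the step neurons $[g\ge\theta]$, which have the same weights. For a step neuron, the subtracted term equals its accuracy minus $\frac12$. So if $g$ has MSE at most $\frac14-\epsilon$, one of these neurons has accuracy at least $\frac12+\epsilon$. The proof of Theorem 1 excludes this in the non-colorable case. □

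## 5 On Training under a Size Constraint

A small budget is not necessary for a compact OBDD. Suppose every weight is zero or a signed power of two, and read the features by decreasing magnitude of weight. Before a weight $\pm2^t$ is read, the partial sum is a multiple of $2^t$, and the remaining features can change it by at most $n2^t$. At most $2n+3$ partial sums leave the output undecided, so the OBDD has at most $3n^2$ nodes for $n\ge4$; see also Abío et al. (2012).

One might therefore hope to compete with the best compilable neuron, whatever its weights. Here no polynomial guarantee is possible.

**Theorem 2.** *Unless NP = RP, there is a constant $c>0$ for which the following task has no polytime algorithm. Given a dataset over $n$ features that is fit by a neuron with an OBDD of at most $3n^2$ nodes under some variable order, find a neuron that has accuracy at least $\frac12+n^{-c}$ and admits a DNNF of size at most $2^{n^c}$.*

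The trainer need not produce the DNNF. We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer 1978). This problem asks for $a_1,\dots,a_N\in\{0,1\}$ with $a_i+a_j+a_l=1$ for each given triple.

Our system has unknowns $u,a_1,\dots,a_N$, with $F_0=\{u\}$. Further unknowns are defined by a straight-line program. Each step has the form $z=-z'$ or $z=-(z'+z'')$, for distinct earlier unknowns $z',z''$. It is enforced by a test with the single set $\{z,z'\}$ or $\{z,z',z''\}$. Three such steps double a value.

The program computes $\bar u=-u$ and $u-a_i=-(\bar u+a_i)$. By repeated doubling and one last step, it then computes, for all $i,r,c\in\{1,\dots,N\}$,

$$\alpha_{ir}=16^r a_i,\qquad \beta_{ic}=16^{N+c}(u-a_i),\qquad \gamma_{irc}=-(\alpha_{ir}+\beta_{ic}).$$

Each triple adds a test with the single set $\{a_i,a_j,a_l,\bar u\}$. Let $p=\Theta(N^3)$ be the number of steps, and apply Section 3 with $b=2p$ and $\eta=1/N$.

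If $a_i/u$ is 0 or 1, then $\gamma_{irc}$ depends on only one of $r$ and $c$. Otherwise it depends on both, and the weights resemble the hard neurons of Hosaka et al. (1997) and de Colnet (2020). The Appendix proves the following.

**Lemma 3.** *Let a neuron have accuracy at least $\frac12+\eta$ on this distribution. Either rounding the ratios $v_{a_i}/v_u$ in some copy gives a satisfying assignment, or every DNNF for the neuron has size $2^{\Omega(N)}$.*

*Proof of Theorem 2.* A satisfying assignment, with $u=1$, gives a solution whose entries are zero or signed powers of two. The neuron of Lemma 1(a) then fits every sample and has an OBDD of at most $3n^2$ nodes.

Since $n=\mathrm{poly}(N)$, we can choose $c$ so that $n^c\le\sqrt N$. Run the trainer on $\mathrm{poly}(n/\eta)$ examples, round the ratios in every copy, and accept if a satisfying assignment appears. By Lemma 3, a satisfiable instance is accepted with probability above one half. An unsatisfiable instance is never accepted. Hence NP = RP. □

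## 6 Conclusion

Under standard complexity assumptions, efficient worst-case training of a neuron must square its weight budget, up to polylogarithmic factors. Efficient training under a direct constraint on compilation size must lose exponentially. The contrast supports the use of weight budgets, since of these two constraints only the budget admits a polynomial guarantee.

Two questions remain. Our hard datasets for Theorem 1 have quasi-polynomially many features in $W$, and we do not know whether polynomially many suffice, or whether NP ≠ RP is enough. Our results also leave open what trainers can achieve with models other than a single neuron.

## A Proofs

### Proof of Lemma 1

For (a), a chain set has weight $2(-2)^t+(-2)^{t+1}=0$, and a test set has weight $(-2)^bv(F)=0$. The sets in an example are disjoint, so $\mathbf w\cdot\mathbf x=w_jy=y$. The aggregate weight is $1+M(2^b-1)+M2^b\|\mathbf v\|_1$.

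For (b), we use the Kolmogorov–Rogozin inequality in the form due to Esseen (1968). For independent fair bits $\xi_i$ and reals $z_i$, the sum $\sum_i\xi_iz_i$ falls in any given interval of length 4 with probability

$$O\Big(\big(\textstyle\sum_i\min(z_i^2,1)\big)^{-1/2}\Big).\tag{1}$$

Let $\omega(e)$ be the total weight of the footprint of a member $e$. A chain probe has one *value*, the sum of $\omega$ over its three draws. The values of a test probe are the weights of its sets.

Consider the experiment without restarts, and let $Z$ be the sum of all values, each multiplied by its fair bit. There are at most $3R+1$ draws, so they are distinct with probability at least $1-6R^2/M>\frac12$. When they are distinct, $\mathbf w\cdot\mathbf x=Z+yw_j$.

Conditioned on distinct draws, the accuracy is at most $\frac12+\frac12\Pr(Z<T\le Z+w_j)$. So, without conditioning, the event that the draws are distinct and $Z<T\le Z+w_j$ has probability at least $\eta$. Choose $\theta$ with

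$$\Pr(w_j>\theta)\le\eta/2\le\Pr(w_j\ge\theta).$$

With probability at least $\eta/2$, the draws are distinct and $T-\theta\le Z<T$. In particular $\theta>0$, and we scale so that $\theta=4$. Let $\mathbf x^\star$ be the input of one such outcome, with $y=0$. It is nonzero on at most $R$ copies.

Call a probe *loud* if the squares of its values sum to at least 1, and let $\rho$ be the probability of this. Each loud probe contributes at least 1 to the sum in (1). If $\rho>0$, Chebyshev's inequality shows that fewer than $\rho R/2$ probes are loud with probability at most $4/(\rho R)$. Hence

$$\eta/2\le O\big((\rho R)^{-1/2}\big)+4/(\rho R),$$

so $\rho R=O(\eta^{-2})$. For large $C_0$ we obtain $(b+K)\rho\le\eta/16$. The left-hand side is the sum, over all types, of the probability that a probe of that type is loud.

Now draw independent uniform members $e_t,e_t',e_t''$ of each level $t$. For each $t<b$, form three chain probes from $e_{t+1}$ and the three pairs among $e_t,e_t',e_t''$. Also form all $K$ test probes on $e_b$. The probability that one of these probes is loud is at most $3\eta/16$. The probability that $\mathbf x^\star$ is nonzero on $e_b$ is at most $R/M\le\eta/16$. Since $\omega(e_0)\ge4$ with probability at least $\eta/2$, some outcome has $\omega(e_0)\ge4$ and avoids both events.

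Add the values of the two chain probes that use $e_t$, and subtract the third. This gives $|2\omega(e_t)+\omega(e_{t+1})|<3$, and so

$$|\omega(e_{t+1})|-3\ge2\big(|\omega(e_t)|-3\big).$$

Thus $|\omega(e_b)|\ge2^b$, and $e_b$ is the required copy. □

### Proof of Lemma 2

We first show that derivatives separate the entries of a list. This is a variant of the lossless expansion theorem of Kalev and Ta-Shma (2022), and the proof follows their differential-equation argument.

**Lemma 4.** *Let $q>sd$ be prime, and let $A$ be a set of polynomials in $\mathbb F_q[x]$ of degree less than $d$, with $q|A|<2^s$. We can declare at most $sd$ points of $\mathbb F_q$ bad for each $f\in A$ so that the following holds. If $f,g\in A$ are congruent modulo $(x-\lambda)^s$, and $\lambda$ is bad for neither, then $f=g$.*

*Proof.* For a multilinear polynomial $D(z_0,\dots,z_{s-1})$, write $D[f]=D(f,f',\dots,f^{(s-1)})$. This has degree less than $sd$. There are $2^s>q|A|$ multilinear monomials, so some nonzero $D_0$ has $D_0[f](\lambda)=0$ for all $f\in A$ and $\lambda\in\mathbb F_q$. Since $sd<q$, each $D_0[f]$ is the zero polynomial.

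Let $D_{i+1}$ be the coefficient in $D_i$ of the highest-indexed variable occurring in it. This sequence ends in a nonzero constant. For $f\in A$, let $i(f)$ be the least $i$ with $D_{i+1}[f]\neq0$, and declare the roots of this polynomial bad for $f$.

Take $f,g,\lambda$ as in the statement. Then $D_i[f](\lambda)=D_i[g](\lambda)$ for all $i$, so $i(f)=i(g)$. Call this index $i$, and write $D_i=z_rD_{i+1}+B$, where $D_{i+1}$ and $B$ involve only $z_0,\dots,z_{r-1}$. Since $D_i[f]=D_i[g]=0$,

$$0=(f-g)^{(r)}D_{i+1}[f]+g^{(r)}\big(D_{i+1}[f]-D_{i+1}[g]\big)+\big(B[f]-B[g]\big).$$

Suppose $f\ne g$, and let $f-g$ vanish to order $e$ at $\lambda$. Then $r<s\le e<q$. The first term vanishes to order exactly $e-r$, while the other two vanish to order at least $e-r+1$. This is a contradiction. □

We now build the system, using the standard arithmetization of Babai, Fortnow, and Lund (1991) and Ben-Sasson and Sudan (2008). Constants in $O(\cdot)$ may depend on $m$.

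**Encoding a coloring.** Let $q$ be a prime between $N^8$ and $2N^8$, and set

$$k=m/2,\qquad h=\lceil N^{1/k}\rceil,\qquad d=5h,\qquad s=\lceil\log_2(q4^b)\rceil+1.$$

Then $s^md^2=O(N^{5/m})$. Let $H=\{1,\dots,h\}\subseteq\mathbb F_q$, and identify the vertices with points of $H^k$. Let $\mathrm{Adj}$ and $\mathrm{Eq}$ be the polynomials in $x_1,\dots,x_m$, of individual degree less than $h$, that indicate adjacency and equality on $H^k\times H^k$.

A *candidate* is a tuple $P=(U,V,Q_1,\dots,Q_m)$ of polynomials of individual degree less than $d$, where $U$ involves only the first $k$ variables and $V$ only the last $k$. Define

$$C_P=\mathrm{Adj}\cdot\big((U-V)^2-1\big)\big((U-V)^2-4\big)+\mathrm{Eq}\cdot(U-V)-\sum_{j=1}^mQ_j\prod_{a\in H}(x_j-a).$$

Its individual degrees are less than $5d$. We claim that the graph is 3-colorable iff some candidate has $C_P=0$.

Given a coloring by $\{0,1,2\}$, let $U$ and $V$ interpolate the same extension of it to $H^k$, with individual degree less than $h$. The first two terms of $C_P$ then vanish on $H^m$ and have individual degree less than $d$. Dividing successively by the polynomials $\prod_a(x_j-a)$ gives the $Q_j$.

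Conversely, suppose $C_P=0$. Then $U$ and $V$ agree as functions on $H^k$, and the values of $U$ at adjacent vertices differ by $\pm1$ or $\pm2$ modulo $q$. At most $N$ values occur on vertices, so after adding a constant they all lie in $\{0,\dots,q-3\}$. The differences are then $\pm1$ or $\pm2$ as integers, and reduction modulo 3 gives a coloring.

**The system.** A *point*, *line* or *plane* $\Phi\subseteq\mathbb F_q^m$ leaves zero, one or two coordinates free, and fixes each other coordinate $x_j$ to a value $p_j$. Let $J_\Phi$ be the ideal generated by $(x_j-p_j)^s$ over the fixed coordinates.

A *label* on $\Phi$ is the residue of a candidate $P$ modulo $J_\Phi$. It is *legal* if $C_P$ vanishes at every point of $\Phi$, a condition that depends only on the residue. A label restricts to any line or point inside $\Phi$ by further reduction.

The unknowns are the pairs $(\Pi,g)$ of a plane and a legal label, and the pairs $(\ell,z)$ of a line and a label. Each incidence $\ell\subset\Pi$ gives a test, which has one set

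$$\{(\ell,z)\}\cup\{(\Pi,g):g|_\ell=z\}$$

for each label $z$ on $\ell$. The set $F_0$ consists of all unknowns of one fixed plane.

There are $K=m(m-1)q^{m-1}$ tests. A plane has at most $q^{(m+2)d^2s^{m-2}}$ labels, which can be enumerated by their coefficients. This gives the stated running time.

If $C_P=0$, give weight $1$ to the residue of $P$ on each plane and weight $-1$ to its residue on each line. This proves (a).

For (b), the claim is trivial when $v(F_0)=0$. So suppose that $v(F_0)=1$, that $\mathbf v$ has at most $4^b$ nonzero entries, and that every test has $\sum_F|v(F)|<\delta=1/(2K)$. We construct a candidate with $C_P=0$.

Let $\mathbf v_\Pi$ denote the weights on a plane $\Pi$. The total weights of an incident line and plane are opposite, up to $\delta$. The incidence graph is connected and has $K$ edges, so $\|\mathbf v_\Pi\|_1\ge\frac12$ for every plane. Also, if two planes contain a line $\ell$, then their weights, summed according to restriction to $\ell$, are within $2\delta$ in $\ell_1$ distance.

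**Step 1: a grid with little cancellation.** This step adapts the observation that lossless expanders nearly preserve the $\ell_1$ norm of sparse vectors (Berinde et al. 2008).

Fix a plane $\Pi$ with free coordinates $x_i,x_j$. A label is a tuple of $O(s^{m-2}d)$ univariate polynomials in $x_i$. Apply Lemma 4 to each position of this tuple, over the support of $\mathbf v_\Pi$. For each value $p_i$, the residues modulo $(x_i-p_i)^s$ are tuples of $O(s^{m-1})$ polynomials in $x_j$. Apply Lemma 4 to their positions as well.

Call a label *bad at* $p\in\Pi$ if $p_i$ or $p_j$ is bad for one of its positions in the respective application. Each label is bad at a fraction $O(s^md^2/q)\le N/q$ of the points. Distinct labels that are not bad at $p$ have distinct restrictions to $p$.

Choose independent random sets $S_1,\dots,S_m\subseteq\mathbb F_q$ of size $5d$, and let $G=S_1\times\dots\times S_m$. Then $|G|=O(N^2)$. From now on, we consider only points of $G$, and lines and planes that meet $G$.

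A random point of the random grid is uniform in $\mathbb F_q^m$. Sum, over all $p\in G$ and all planes $\Pi\ni p$, the fraction of $\|\mathbf v_\Pi\|_1$ carried by labels bad at $p$. The expectation of this sum is at most $\epsilon=m^2|G|N/q=O(N^{-5})$. Fix a grid for which the sum is at most $\epsilon$.

From each plane, delete the labels that are bad at any of its grid points. Each plane loses at most a fraction $\epsilon$ of its norm. On the remaining labels, restriction to any grid point is injective, and hence so is restriction to any line.

**Step 2: removing the weights.** Let $\Pi_0$ have the largest original norm among the planes meeting $G$, and call this norm $\Lambda\ge\frac12$. For $\theta>0$, let the *list* $A_\Pi(\theta)$ consist of the remaining labels on $\Pi$ whose weights exceed $\theta$ in absolute value. Define

$$E(\theta)=\sum_{\ell}\ \sum_{\Pi,\Pi'\supset\ell}\Big|\,A_\Pi(\theta)|_\ell\ \triangle\ A_{\Pi'}(\theta)|_\ell\,\Big|.$$

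By injectivity, the integral of each term over $\theta$ is the $\ell_1$ distance between the absolute values of the two restricted weight vectors. This is at most $2\delta+2\epsilon\Lambda$. There are $O(|G|)$ terms, and $\delta\le N^{-8}$. Hence

$$\int_0^\infty|G|\,E(\theta)\,d\theta=O(\Lambda/N)<(1-\epsilon)\Lambda\le\int_0^\infty|A_{\Pi_0}(\theta)|\,d\theta.$$

Fix $\theta$ with $|A_{\Pi_0}|>|G|\,E$, and drop it from the notation.

**Step 3: gluing.** The lists now form a near-covering of the grid, in the spirit of Dinur and Meshulam (2022), and we extract one sheet of it.

Call a label $z$ on a point $p$ *present* if it is the restriction of a listed label on some plane through $p$. Call it *complete* if every plane through $p$ has such a listed label, and these labels agree on shared lines. Each of these labels is unique, by Step 1. A complete $z$ thus has a well-defined *extension* to every line and plane through $p$.

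At most $E$ present labels at $p$ are incomplete. Indeed, suppose a present $z$ is not the restriction of any element counted by $E$ on a line through $p$. Then a listed label restricting to $z$ on one plane has a matching listed label on every plane that shares a line through $p$ with it. All planes through $p$ are connected by such steps, so $z$ is complete.

If $z$ is complete at $p$, and $p'$ lies on a line through $p$, we *transport* $z$ by extending it to the line and restricting to $p'$. The result is present, and transport is injective by Step 1. If the result is complete, it has the same extension as $z$ to every plane containing both points.

Fix a grid point $o\in\Pi_0$. For $p\in G$, write $p^i=(p_1,\dots,p_i,o_{i+1},\dots,o_m)$. The paths $o=p^0,p^1,\dots,p^m=p$, with repeated points omitted, form a tree. Start at $o$ with the restriction of a label in $A_{\Pi_0}$, and transport it along this tree. By injectivity, at most $E$ starting labels arrive incomplete at any given point. Since $|A_{\Pi_0}|>|G|E$, some starting label yields a complete label $z_p$ at every $p\in G$.

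We claim that if $p$ and $p'$ differ only in coordinate $j$, then $z_p$ and $z_{p'}$ have the same extension to their line. We prove this for $p^i$ and $p'^i$, by induction on $i\ge j$.

For $i=j$, both labels come from $z_{p^{j-1}}$ along that line. For the inductive step, the four points $p^i,p'^i,p^{i+1},p'^{i+1}$ lie in one plane, with free coordinates $j$ and $i+1$. By induction and uniqueness, the labels at the first two points have the same extension to this plane. Their transports to the last two points share that extension, which proves the claim.

Thus every line carries one label that restricts to $z_p$ at each of its grid points.

**Step 4: interpolation.** By the Chinese remainder theorem, there is a unique tuple $P$ of polynomials, of individual degree less than $5ds$, with $P\equiv z_p$ modulo $J_p$ for all $p\in G$.

Let $\ell$ be a line with free coordinate $x_j$. The residue of $P$ modulo $J_\ell$ agrees with the label on $\ell$ modulo $\prod_{\lambda\in S_j}(x_j-\lambda)^s$. Both have degree less than $5ds$ in $x_j$, so they are equal.

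Now take a component of $P$, and a power of $x_j$ that candidates may not contain in that component. Its coefficient lies in $J_\ell$ for every line $\ell$ in direction $j$. By the Chinese remainder theorem in the other variables, this coefficient is zero. So $P$ is a candidate.

Each $z_p$ is the restriction of a legal label, so $C_P$ vanishes on $G$. The individual degrees of $C_P$ are less than $5d$, the side of the grid. Hence $C_P=0$, and the graph is 3-colorable. □

### Proof of Lemma 3

Take $\mathbf v$ and $\mathbf x^\star$ from Lemma 1(b), and let $\mu=|v_u|\ge2^{2p}$ and $\hat a_i=v_{a_i}/v_u$. Every test has error less than 1, so each triple satisfies $|\hat a_i+\hat a_j+\hat a_l-1|<2/\mu$. If every $\hat a_i$ is within $\frac14$ of $\{0,1\}$, then rounding satisfies all triples.

Otherwise, fix $i$ with $|\hat a_i|>\frac14$ and $|1-\hat a_i|>\frac14$. Then $|1-\hat a_i|\ge|\hat a_i|/5$.

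Run the straight-line program exactly on the inputs $v_u,v_{a_1},\dots,v_{a_N}$, and call the results *ideal*. Each step at most doubles the largest error and adds one. So every actual weight in the copy is within $2^p$ of its ideal value.

Let $\alpha_r$ and $\beta_c$ be the ideal values of $\alpha_{ir}$ and $\beta_{ic}$. The magnitudes of $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$ start above $4\mu$ and grow by a factor of at least $16/5$ at each step. Hence every nontrivial combination of them with coefficients in $\{0,\pm1\}$ has magnitude greater than $2\mu$.

Fix the features outside the copy according to $\mathbf x^\star$. Inside the copy, switch on all $\alpha_{ir}$ and $\beta_{ic}$, together with whichever of $u$ and $\bar u$ has ideal value $+\mu$. Leave the features $\gamma_{irc}$ free, viewed as an $N\times N$ matrix $X$, and switch off the rest. Then

$$\mathbf w\cdot\mathbf x-T=\sum_r\alpha_r\big(1-\mathrm{row}_r(X)\big)+\sum_c\beta_c\big(1-\mathrm{col}_c(X)\big)+\mu+\Delta,\tag{2}$$

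where $\mathrm{row}_r$ and $\mathrm{col}_c$ are row and column sums, and $|\Delta|\le4+(N+1)^22^p<\mu$. The restricted neuron therefore accepts every permutation matrix.

We finish with a rectangle argument like that of de Colnet (2020). Consider a balanced rectangle of accepted matrices, containing two permutation matrices. Exchanging their entries on the first part gives two more accepted matrices. In (2), these two have opposite coefficient vectors for the $\alpha_r$ and $\beta_c$, with entries in $\{0,\pm1\}$. If the vectors were nonzero, one of the matrices would be rejected.

So all permutation matrices in the rectangle have their first-part ones in the same rows and the same columns. Let $t$ be the number of these rows.

- If $N/10\le t\le9N/10$, the rectangle contains at most $t!\,(N-t)!\le2^{-N/10}N!$ permutation matrices.
- Otherwise, each of them has more than $9N/10$ ones in one fixed part. A random permutation matrix has at most $2N/3$ ones there in expectation, and a transposition changes this count by at most two. By Azuma's inequality, the rectangle contains a fraction $2^{-\Omega(N)}$ of the permutation matrices.

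Covering all permutation matrices thus takes $2^{\Omega(N)}$ rectangles. The restricted neuron, and hence the original one, requires DNNFs of size $2^{\Omega(N)}$. □
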